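# THE PRICE OF TWO-SIDED CENSORING: MINIMAX REGRET FOR STOCKING BIKE SHARING SYSTEMS WITHOUT A DEMAND MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The operator of a Bike Sharing System chooses each morning's stock levels, but sees neither the customers who find a rack empty nor those who find it full. We study regret against the best fixed allocation over $T$ days, for demand that does not react to the same day's stock. For a freely stocked rack of capacity $B\ge2$, with a known bound $N\ge B$ on daily customers, the minimax regret is $\Theta(B\sqrt T+\min\{T,N\sqrt T/B\})$. If $N$ bounds only the mean, the second term becomes $\min\{T,(NT/B)^{2/3}\}$. Recording either type of lost customer removes the second term entirely. For Poisson demand with arbitrary random daily rates, the minimax order is $\sqrt T\log T$ for each fixed $B\ge2$. One algorithm, tuned to the demand class, attains all these rates. Its guarantees add over any number of racks that share a fleet.

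## 1 INTRODUCTION

In sequential simulation optimization, an operator fits an input model to the data collected so far, optimizes a simulation of it, and implements the result. Gibbons, Grant, and Szechtman (2023) studied this loop for a rack in a Bike Sharing System (BSS), where the decision determines which data are censored. For a single rack with piecewise constant Poisson rates, they gave an asymptotic regret guarantee. They left open the value of deliberate exploration and the treatment of larger systems.

A Poisson model with fixed rates lets the operator fill a censored interval with data from other days. This is no longer justified when demand is bursty, weather-dependent or changing. We ask what censoring costs when that device is unavailable.

For the newsvendor, censoring is known to cost little even under adversarial demand. A rack is censored at *two* boundaries, and this changes the answer. The table gives our results for one freely stocked rack of capacity $B\ge2$. Throughout, demand does not react to the same day's stock, and the horizon $T$ and the bound $N\ge B$ are known. Moment bounds are conditional on the past.

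| Daily demand | Lost customers recorded | Minimax regret |
|---|---|---|
| Arbitrary | At least one type | $\Theta(B\sqrt T)$ |
| At most $N$ customers, or second moment at most $N^2$ | Neither type | $\Theta(B\sqrt T+\min\{T,N\sqrt T/B\})$ |
| Mean at most $N$ | Neither type | $\Theta(B\sqrt T+\min\{T,(NT/B)^{2/3}\})$ |
| Poisson with arbitrary random rates | Neither type | $O((B+\log T)\sqrt T)$, and $\Theta(\sqrt T\log T)$ for fixed $B$ |

The first three rows are sharp up to absolute constants. The lower bounds hold with i.i.d. days. The upper bounds allow adversarial dependence between days, and extend to several racks under a hard fleet constraint.

Our algorithm fits no input model. It replays each day's record through a *virtual rack with one dock fewer*, and stops the replay early. The stopping rule trades bias against variance, and the lower bounds show that this trade-off is unavoidable.

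Section 2 reviews related work, Section 3 gives the model and algorithm, and Section 4 contains the analysis. Section 5 concludes, and two proofs are deferred to the Appendix.

## 2 RELATED LITERATURE

Raviv and Kolka (2013) introduced the objective used here and proved its convexity. Freund, Henderson, and Shmoys (2022) solve the offline allocation problem for many racks with general, known, exogenous demand distributions. They also observe that the record of a larger rack suffices to compare it with a smaller one. Our replay statistic builds on that observation. Its truncation and its use for learning are developed here.

For the censored newsvendor, Huh and Rusmevichientong (2009) exploit observable subgradients, and Besbes and Muharremoglu (2013) show that integer demand creates a need to explore. The closest learning result is that of Lugosi, Markakis, and Neu (2017). They estimate cost differences between stock levels, and obtain regret near the uncensored benchmark for adversarial integer demand. Theorem 2 shows that this conclusion fails for two boundaries. Comparing neighbouring actions is also the basis of local observability in partial monitoring (Bartók et al. 2014).

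Jiang, Sun, and Shen (2025) obtain $O(n^{2.5}\sqrt T)$ regret for repositioning among $n$ locations. Their model has endogenous returns and repositioning costs, but stock is divisible and returns are never blocked. In our model, treating the number of served customers as a bandit reward gives $O(N\sqrt{BT})$ for one rack with at most $N$ daily customers (Audibert and Bubeck 2009).

We use several standard tools: follow-the-regularized-leader and two-point lower bounds (Lattimore and Szepesvári 2020), square-root regularization (Audibert and Bubeck 2009), clipping of heavy-tailed estimates (Bubeck, Cesa-Bianchi, and Lugosi 2013), and systematic sampling (Madow 1949). One lower bound uses a lemma of Gravin, Sun, and Tang (2023).

## 3 MODEL

An operator has $S$ bikes and $n$ racks with capacities $B_1,\dots,B_n\ge2$. Write $[B]=\{0,\dots,B\}$. On each day $t=1,\dots,T$ the operator chooses, possibly at random, an allocation
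$$b_t\in\mathcal A:=\Big\{u\in\prod_i[B_i]:\sum_iu_i\le S\Big\}.$$
Unused bikes stay in a depot.

A day's demand at a rack is a finite sequence $w$ of $|w|$ drop-offs $(+)$ and pick-ups $(-)$, with their arrival times. A pick-up at an empty rack or a drop-off at a full rack is *lost*. The *record* $r_b(w)$ is the subsequence of served customers, with their times, when the rack starts with $b$ bikes. The operator sees only the records. The daily cost is $f(b;w)=|w|-|r_b(w)|$, and the regret is
$$\mathrm{Reg}_T=\max_{u\in\mathcal A}\ \mathbb E\sum_{t=1}^T\sum_{i=1}^n\big[f(b_{i,t};w_{i,t})-f(u_i;w_{i,t})\big].$$
Let $\mathscr F_t$ be the history of all demands and decisions up to day $t$.

**Assumption A1 (Non-reactive demand):** Given $\mathscr F_{t-1}$, the demand on day $t$ is independent of $b_t$.

Dependence within days, between days and between racks is otherwise unrestricted. We drop the indices $i$ and $t$ when considering one rack on one day.

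We extract two statistics from a record. The first is $g(b)$. It equals $-1$ if the first boundary state visited is empty, $+1$ if it is full, and $0$ if neither is visited. The initial state counts as a visit.

For the second, let *virtual rack* $e\in\{1,\dots,B\}$ have capacity $B-1$ and start with $e-1$ bikes. A *crossing* is a passage of this rack from empty to full or from full to empty. Fix an integer $K\ge1$, and for a sequence $v$ define
$$D_e(v)=\text{number of customers of }v\text{ that virtual rack }e\text{ loses before completing }K\text{ crossings}.$$

The analysis also uses an unobserved quantity. Let $G_e$ be the number of crossings that virtual rack $e$ completes on $w$ before it loses any customer, and let $G=\max_eG_e$. A crossing takes at least $B-1$ customers, so $G\le|w|/(B-1)$. Finally, put
$$\Delta_e=f(e;w)-f(e-1;w),\qquad \tilde\Delta_e=\Delta_e\,\mathbb I(G_e<K),\qquad J=\min\Big\{K,\,1+\frac{|w|}{B-1}\Big\}.$$

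**Lemma 1 (Observable Slopes)** For every $w$ and $e$:

(a) $\Delta_e$ is $-1$ if the first customer lost by virtual rack $e$ on $w$ is a pick-up, $+1$ if it is a drop-off, and $0$ if nobody is lost.

(b) Both $\Delta_e$ and $\tilde\Delta_e$ lie in $[g(e-1),g(e)]$, and $\sum_e|\Delta_e-\tilde\Delta_e|\le\mathbb I(G\ge K)$.

(c) $\tilde\Delta_e=D_e(r_{e-1}(w))-D_e(r_e(w))$, and both terms lie in $[0,J]$.

*Proof:* (a) Run two real racks, from $e-1$ and from $e$, beside the virtual one. Until its first loss, they lose nobody and hold its stock and one bike more, respectively. If that loss is a pick-up, only the lower rack loses it, and both are then empty. If it is a drop-off, only the upper rack loses it, and both are then full. Afterwards they coincide.

(b) By (a), $g(e-1)=1$ implies $\Delta_e=1$, and $\Delta_e=-1$ implies $g(e-1)=-1$. Hence $g(e-1)\le\Delta_e$, and symmetrically $\Delta_e\le g(e)$. If $G_e\ge1$, then before the two racks meet, the lower has been empty and the upper has been full. Thus $g(e-1)=-1$ and $g(e)=1$. Since $g$ is nondecreasing, this happens for at most one $e$, and the remaining claims follow.

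(c) If $\Delta_e=0$, the two records are equal. Otherwise they differ only by the customer in (a), who belongs to $r_e(w)$ if $\Delta_e=-1$ and to $r_{e-1}(w)$ if $\Delta_e=1$. The virtual rack loses this customer in the replay, so it otherwise behaves identically on both records. The extra loss is counted exactly when $G_e<K$, which proves the identity.

For the bound, replay either record. The real rack that produced it serves everyone, and initially holds $0$ or $1$ more bikes than the virtual rack. A lost pick-up can only change this excess from $1$ to $0$, and a lost drop-off can only change it from $0$ to $1$. Losses therefore alternate in type, with a crossing between any two. This gives $D_e\le J$. ■

It follows that $\tilde f(b):=\sum_{e\le b}\tilde\Delta_e$ is convex and $1$-Lipschitz, with subgradient $g(b)$ at $b$, and that
$$f(b;w)-f(u;w)\le\tilde f(b)-\tilde f(u)+\mathbb I(G\ge K).\tag{1}$$

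The algorithm maintains a distribution $p$ on $\mathcal A$, but only implements allocations close to its mean. The next lemma, proved in the Appendix, shows that every rack can explore at once without violating the fleet constraint.

**Lemma 2 (Feasible Exploration)** Let $U\sim p$ and $x_i=\mathbb EU_i$. Let $c_i$ be an integer nearest to $x_i$, and let $a_i=\mathbb E|U_i-c_i|$. From the marginals of $p$ one can construct a random $b\in\mathcal A$ such that, for every $i$, $|b_i-c_i|\le1$, $\mathbb Eb_i=x_i$, and
$$\mathbb P(b_i=c_i\pm1)\le\mathbb E(U_i-c_i)^\pm,\qquad \frac{\min\{a_i,1\}}{48}\le\mathbb P(b_i\ne c_i)\le\frac34 .$$

Each rack has parameters $K$ and $V\ge1$, and we set $M=\sqrt{VT}$ and $\beta=75V/M$. After playing $b$ and observing the record $r$, we form an estimate $\hat\ell:[B]\to\mathbb R$ of the cost function. There are two cases.

*Wide case, $a\ge3$.* Only the first boundary visit is used:
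$$\hat\ell(u)=g(b)\Big(u+\tfrac12(b-x)|u-c|\Big).\tag{2}$$

*Narrow case, $a<3$.* Let $\sigma=1$ if $x\ge c$ and $\sigma=-1$ otherwise. Put
$$c^{(1)}=c+\sigma,\quad c^{(2)}=c-\sigma,\quad h_1(u)=(\sigma(u-c))^+,\quad h_2(u)=(\sigma(u-c))^-,\quad s_k=\mathbb Eh_k(U).$$
Then $s_1\ge s_2$ and $s_1+s_2=a$. Let $\pi_0,\pi_1,\pi_2$ be the probabilities of playing $c,c^{(1)},c^{(2)}$. Lemma 2 gives
$$\pi_0\ge\tfrac14,\qquad \pi_1\ge a/288,\qquad \pi_2\le s_2,\qquad \pi_1-\pi_2=s_1-s_2.\tag{3}$$
For $k=1,2$ let
$$z_k=D_{\max\{c,c^{(k)}\}}(r)\left(\frac{\mathbb I(b=c)}{\pi_0}-\frac{\mathbb I(b=c^{(k)})}{\pi_k}\right),$$
with $z_k=0$ if $\pi_k=0$. Let $\rho=\pi_2/s_2$, where $0/0=0$, and put $\zeta_1=z_1$ and $\zeta_2=\rho z_2-(1-\rho)z_1$. The estimate is
$$\hat\ell=y_1h_1+y_2h_2,\qquad y_k=\begin{cases}\max\{\zeta_k,-M\}-\beta/s_k,&s_k\ge\beta,\\-1,&s_k<\beta.\end{cases}\tag{4}$$

We write $\hat\ell(p)$ for the mean of $\hat\ell$ under the rack's marginal of $p$. The regularizer is $R=\sum_iR_i$, where
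$$R_i(p)=\sqrt T\sum_{e=1}^{B_i}\mathbb P(U_i\ge e)^2+16M_i\sum_{j=0}^{B_i}\Big[\Big(3-\sqrt{\mathbb E(U_i-j)^+}-\sqrt{\mathbb E(U_i-j)^-}\Big)^+\Big]^2.\tag{5}$$

**Algorithm 1**

For $t=1,\dots,T$:

1. Choose a distribution $p_t$ on $\mathcal A$ minimizing $\Phi_t(p)=R(p)+\sum_{t'<t}\sum_i\hat\ell_{i,t'}(p)$.
2. Draw $b_t$ by applying Lemma 2 to $p_t$, and implement it.
3. Observe the records, and form each $\hat\ell_{i,t}$ by (2) or (4).

Every summand in (5) is convex in $p$, and $\Phi_t$ depends only on the marginals. These can be represented by a unit flow in the layered graph whose nodes are pairs (rack, bikes allocated so far). Step 1 is therefore a convex program of size polynomial in $\sum_iB_i$. We assume that it is solved exactly.

## 4 THEORETICAL ANALYSIS

We first bound the regret of Algorithm 1 for arbitrary demand. We then derive the minimax rates under moment conditions, and finally treat Poisson demand with random rates.

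### 4.1 Regret Analysis

For a convex function $\psi$, let $\mathsf D_\psi(p',p)=\psi(p')-\psi(p)-\psi'(p;p'-p)\in[0,\infty]$, where $\psi'$ is the directional derivative. This divergence is additive in $\psi$.

**Lemma 3 (One-Day Bounds)** Suppose A1 holds. Fix a rack $i$ and a day $t$, write $p=p_t$, and take all expectations given $\mathscr F_{t-1}$. If $\mathbb EJ^2\le V$, then for every $u\in[B]$,
$$\mathbb E[\tilde f(b)-\tilde f(u)]\le\mathbb E[\hat\ell(p)-\hat\ell(u)]+300V/M,\tag{6}$$
$$\mathbb E\sup_{p'}\big[\hat\ell(p)-\hat\ell(p')-\mathsf D_{R_i}(p',p)\big]\le B/\sqrt T+606V/M.\tag{7}$$

*Proof:* For fixed $j$ let $F(j)=\mathbb E\tilde f(j)$ and $\bar g(j)=\mathbb Eg(j)$. Then $F$ is convex with subgradients $\bar g$. By A1, the action $b$ is independent of the day's demand.

*Wide case.* For $j\le j'$ in $[B]\cap[c-1,c+1]$, we claim that
$$F(j)+F(j')-2F(u)-\bar g(j)(j'-u)-\bar g(j')(j-u)\le(\bar g(j')-\bar g(j))\big(j'-j-\mathrm{dist}(u,[j,j'])\big).$$
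For $u\in[j,j']$, add the subgradient inequalities at $j$ and $j'$. For $u>j'$, add $F(j)-F(j')\le\bar g(j)(j-j')$ to twice $F(j')-F(u)\le\bar g(j')(j'-u)$. The case $u<j$ is symmetric.

Since $j'-j\le2$, the distance is at least $(j'-j)(|u-c|-1)/2$. So the right side is at most
$$(\bar g(j')-\bar g(j))(j'-j)\,\frac{3-|u-c|}2 .$$
Average over two independent copies of $b$, and write $\kappa=\mathbb E[\bar g(b)(b-x)]$. This is nonnegative because $\bar g$ is nondecreasing and $\mathbb Eb=x$. We obtain
$$\mathbb EF(b)-F(u)\le\mathbb E\bar g(b)\,(x-u)+\frac\kappa2\,(3-|u-c|).$$
Replacing $3$ by $a\ge3$ turns the right side into $\mathbb E[\hat\ell(p)-\hat\ell(u)]$, which proves (6).

For (7), note that $\hat\ell$ is $2$-Lipschitz. If $\xi_e$ is the change in $\mathbb P(U\ge e)$ from $p$ to $p'$, the bracket in (7) is at most $\sum_e(2|\xi_e|-\sqrt T\xi_e^2)\le B/\sqrt T$.

*Narrow case.* Lemma 1(c) gives $\mathbb Ez_k^2\le V(4+1/\pi_k)$ when $\pi_k>0$. By (3), $a\,\mathbb Ez_1^2\le300V$. By convexity of the square,
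$$s_2\mathbb E\zeta_2^2\le\pi_2\mathbb Ez_2^2+\tfrac a2\,\mathbb Ez_1^2\le5V+150V .$$
Hence
$$s_k\,\mathbb E\zeta_k^2\le300V,\qquad k=1,2.\tag{8}$$

If $a=0$, then $b=c$ and $\hat\ell(u)=-|u-c|$, so (6) holds. Suppose $a>0$, and let $d_k=F(c^{(k)})-F(c)$. If $c^{(2)}\notin[B]$, then $h_2\equiv0$ and $\pi_2=0$, and all terms involving $d_2$ are omitted.

By Lemma 1(c), $\mathbb E\zeta_1=d_1$ and $\mathbb E\zeta_2=\rho d_2-(1-\rho)d_1$. Both lie in $[-1,1]$. Convexity gives $d_1+d_2\ge0$, so $\mathbb E\zeta_2\le d_2$. Therefore $\ell:=\sum_k(\mathbb E\zeta_k)h_k$ satisfies $\ell(u)\le F(u)-F(c)$. On the other hand, by (3),
$$\ell(p)=s_1d_1+\pi_2d_2-(s_2-\pi_2)d_1=\pi_1d_1+\pi_2d_2=\mathbb EF(b)-F(c).$$
Thus $\mathbb EF(b)-F(u)\le\ell(p)-\ell(u)$.

The inequality $(-M-\zeta)^+\le\zeta^2/(4M)$ and (8) show that clipping raises the mean of $\zeta_k$ by at most $\beta/s_k$. In both branches of (4), then,
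$$\mathbb Ey_k\le\mathbb E\zeta_k,\qquad s_k(\mathbb E\zeta_k-\mathbb Ey_k)\le2\beta .$$
So $\mathbb E\hat\ell(u)\le\ell(u)$ and $\mathbb E\hat\ell(p)\ge\ell(p)-4\beta$, which proves (6).

For (7), keep only the term $j=c$ of the second sum in (5). It equals $16M(\varphi^+)^2$, where $\varphi=3-\sqrt{s_1}-\sqrt{s_2}$ is convex and $\varphi(p)>3-\sqrt6>1/2$. Let $s_k'$ be the mean of $h_k$ under $p'$. The divergence of $-\sqrt s$ is $(\sqrt{s'}-\sqrt s)^2/(2\sqrt s)$, which is infinite if $s=0<s'$. Since $s_k<3$,
$$\mathsf D_{R_i}(p',p)\ge32M\varphi(p)\,\mathsf D_\varphi(p',p)\ge4M\sum_k\xi_k^2,\qquad \xi_k:=\sqrt{s_k}-\sqrt{s_k'} .$$
Since $y_k\ge-M-1\ge-2M$,
$$y_k(s_k-s_k')-4M\xi_k^2=2y_k\sqrt{s_k}\,\xi_k-(y_k+4M)\xi_k^2\le\frac{s_ky_k^2}{2M}.$$
Finally, $s_k\mathbb Ey_k^2\le600V+6\le606V$ by (8). Summing over $k$ proves (7). ■

**Theorem 1 (Finite-Time Regret)** Suppose A1 holds, and $\mathbb E[J_{i,t}^2\mid\mathscr F_{t-1}]\le V_i$ for all $i,t$. The latter is automatic when $V_i=K_i^2$. Then, for any fleet size, Algorithm 1 satisfies
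$$\mathrm{Reg}_T\le\sum_{i=1}^n\Big[\big(2B_i+1500\sqrt{V_i}\big)\sqrt T+\sum_{t=1}^T\mathbb P(G_{i,t}\ge K_i)\Big].$$

*Proof:* The $j$th square in the second sum of (5) is at most $[(3-\sqrt{|x_i-j|})^+]^2$. This unimodal function of $j$ has maximum $9$ and integral $27$, so its sum over the integers is at most $36$. Hence $0\le R_i\le B_i\sqrt T+576M_i$.

Write $\hat\ell_t=\sum_i\hat\ell_{i,t}$. Optimality of $p_t$ gives
$$\Phi_{t+1}(p_{t+1})\ge\Phi_t(p_t)+\mathsf D_R(p_{t+1},p_t)+\hat\ell_t(p_{t+1}).$$
Sum over $t$, and compare $p_{T+1}$ with the point mass at $u\in\mathcal A$. This yields
$$\sum_t[\hat\ell_t(p_t)-\hat\ell_t(u)]\le\max R+\sum_t\big[\hat\ell_t(p_t)-\hat\ell_t(p_{t+1})-\mathsf D_R(p_{t+1},p_t)\big].$$
Take expectations and apply (1), (6) and (7). Apart from the probabilities, rack $i$ contributes at most
$$2B_i\sqrt T+576M_i+906V_iT/M_i=2B_i\sqrt T+1482\sqrt{V_iT}.\qquad■$$

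### 4.2 Minimax Rates

**Theorem 2 (Minimax Regret)** Let $q\in(0,2]$ and $N_i\ge B_i\ge2$ be known. Consider all demand processes satisfying A1 and $\mathbb E[|w_{i,t}|^q\mid\mathscr F_{t-1}]\le N_i^q$, and let
$$\Psi=\sum_{i=1}^n\left[B_i\sqrt T+T\min\Big\{1,\frac{N_i^2}{B_i^2T}\Big\}^{q/(q+2)}\right].$$
There are absolute constants $C_1,C_2>0$ such that, for every $T\ge1$:

(a) For any fleet size, Algorithm 1 with suitable $K_i,V_i$ has $\mathrm{Reg}_T\le C_1\Psi$.

(b) If $S\ge\sum_iB_i$, every policy has $\mathrm{Reg}_T\ge C_2\Psi$ for some demand in the class with i.i.d. days. For $q=2$, this demand can be chosen with $|w_{i,t}|\le N_i$ surely.

The lower bound needs a testing inequality and a family of demand sequences that censoring confuses.

**Lemma 4 (Two-Point Bound)** Let $P_0,P_+,P_-$ be laws of one day's demand at a single rack. Suppose that, for every $b\in[B]$:

- the observation under either of $P_\pm$ has $\chi^2$-divergence at most $1/(8T)$ from the observation under $P_0$;
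- the expected daily regrets of $b$ under $P_+$ and $P_-$ sum to at least $\gamma$.

Then the regret of any policy, averaged over the two i.i.d. models $P_\pm$, is at least $\gamma T/4$. The second condition holds whenever $\mathbb E_\pm\Delta_1=\pm\gamma$.

*Proof:* By the chain rule, the history under either of $P_\pm$ has Kullback–Leibler divergence at most $1/8$ from the history under $P_0$. By Pinsker's inequality, the histories under $P_+$ and $P_-$ are within total variation distance $1/2$. The two regrets on day $t$ therefore sum to at least $\gamma\sum_b\min_\pm P_\pm(b_t=b)\ge\gamma/2$.

For the last claim, $b=0$ has regret at least $\gamma$ under $P_-$. By convexity, every $b\ge1$ has regret at least $\gamma$ under $P_+$. ■

For $x\in[B]^k$ with $x_1=B$, consider the sequence
$$v_0(x)=(+)^{x_1}(-)^{x_1}\cdots(+)^{x_k}(-)^{x_k},$$
with fixed arrival times. It has $d=2\,\#\{l:x_l=B\}$ runs of length $B$. Let $v_j(x)$ be obtained by deleting the last customer from each of the first $j$ such runs.

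**Lemma 5 (Confusable Sequences)** Let $0\le j<d$. If $j$ is even, then $r_0(v_j)=v_j$ and $r_1(v_j)=v_{j+1}$. If $j$ is odd, then $r_1(v_j)=v_j$ and $r_0(v_j)=v_{j+1}$. In particular, $\Delta_1(v_j)=(-1)^j$. For $b\ge1$, the record $r_b(v_j)$ is a function of $r_1(v_j)$ that does not depend on $j$ or $x$.

*Proof:* For even $j$, the sequence consists of balanced blocks $(+)^y(-)^y$, and is fully served from $0$. From $1$, the rack loses the last drop-off of the first block with $y=B$. It ends that block empty and serves everyone else.

For odd $j$, the sequence $v_j=r_1(v_{j-1})$ is fully served from $1$. From $0$, the rack loses only the last pick-up of the block $(+)^{B-1}(-)^B$.

Finally, every $v_j$ begins with at least $B-1$ drop-offs, which fill the rack from any $b\ge1$. So $r_b$ is $r_1$ with customers $B-b+1,\dots,B-1$ deleted. ■

*Proof of Theorem 2:* For one rack, put $\nu=N/B\ge1$ and $m_0=(T\nu^q)^{1/(q+2)}$. The second term of $\Psi$ is $T$ if $\nu^2>T$, and $m_0^2$ otherwise.

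(a) If $\nu^2>T$, take $K=V=1$ in Theorem 1. Otherwise take $K=\lceil m_0\rceil$ and $V=10K^{2-q}\nu^q$. The variable $Y=|w|/(B-1)$ has conditional $q$th moment at most $4\nu^q$. Hence, conditionally,
$$\mathbb EJ^2\le2+2\,\mathbb E\min\{K,Y\}^2\le V,\qquad \mathbb P(G\ge K)\le4\nu^q/m_0^q=4m_0^2/T .$$
Since $VT\le40m_0^4$, Theorem 1 gives the claim.

(b) It suffices to obtain each term for one rack from Lemma 4. Indeed, we can then give each rack the pair $P_\pm$ for its larger term, with independent signs and independent demands. The regret is a sum over racks, and the other racks' data supply only independent randomization.

*First term.* Let demand be $(+)^B$ with probability $(1\pm\varepsilon)/2$ and $(-)^B$ otherwise, with $P_0$ corresponding to $\varepsilon=0$. The $\chi^2$-divergence is at most $\varepsilon^2$, even without censoring. The two regrets of $b$ are $\varepsilon b$ and $\varepsilon(B-b)$. Taking $\varepsilon=(8T)^{-1/2}$ gives regret at least $B\sqrt T/12$.

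*Second term.* Take $x=(B,\dots,B)$ of length $m$, so that $d=2m$. Let $\phi_j=\min\{j+1,2m-j\}$ for $-1\le j\le2m$, and $Z=\sum_j\phi_j^2=m(m+1)(2m+1)/3$. For $\theta,\varepsilon\in(0,1]$ define
$$P_\pm(v_j)=\frac{\theta\,\phi_j^2}{Z}\big(1\pm(-1)^j\varepsilon\big),\qquad0\le j<2m,$$
with no customers otherwise. Again $P_0$ corresponds to $\varepsilon=0$. By symmetry $\sum_j(-1)^j\phi_j^2=0$, so these are probability laws and $\mathbb E_\pm\Delta_1=\pm\theta\varepsilon$.

By Lemma 5, each action reveals at most which of $m+1$ or fewer disjoint pairs $\{j,j+1\}$ contains the day's index. Within a pair, the perturbations nearly cancel:
$$\chi^2\le\frac{\theta\varepsilon^2}Z\sum_{\text{pairs}}\frac{(\phi_j^2-\phi_{j+1}^2)^2}{\phi_j^2+\phi_{j+1}^2}\le\frac{2(m+1)\theta\varepsilon^2}Z\le\frac{3\theta\varepsilon^2}{m^2}.$$
Thus the regret is at least $\theta\varepsilon T/4$ whenever $24T\theta\varepsilon^2\le m^2$. Also $|w|\le2mB$.

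Suppose first that $q=2$ or $\nu^2>T$, so that the target is $\min\{T,\nu\sqrt T\}$. If $\nu<2$, this is at most the first term. Otherwise take $m=\lfloor\nu/2\rfloor$, $\theta=1$ and $\varepsilon=\min\{1,m/\sqrt{24T}\}$. Then $|w|\le N$, and the regret has the required order.

Suppose now that $q<2$ and $\nu^2\le T$, so that $m_0\ge\nu$. Take $m=\lceil m_0\rceil$, $\theta=(\nu/(2m))^q$ and $\varepsilon=1/5$. Then $\mathbb E|w|^q\le N^q$ and $T\theta\le m_0^2$. The regret is at least $T\theta/20\ge m_0^2/320$. ■

The second term arises only when both boundaries are censored.

**Corollary 1 (One-Sided Censoring)** Suppose that lost drop-offs are recorded, or that lost pick-ups are. Under A1 alone, regret at most $\sum_i(2B_i+1500)\sqrt T$ is attainable. If $S\ge\sum_iB_i$, this is optimal up to an absolute constant.

*Proof:* By symmetry, suppose lost drop-offs are recorded. Starting from $e$, the operator sees every customer up to and including the first loss of virtual rack $e$. By Lemma 1(a), it observes $\Delta_e$.

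In Algorithm 1, replace $D_e(r_e)$ by $-\Delta_e$ and $D_e(r_{e-1})$ by $0$. Lemma 3 uses only the difference and the second moments of these statistics. It therefore holds with $\tilde\Delta=\Delta$ and $V=1$, and the proof of Theorem 1 gives the upper bound. The lower bound is the first term above. ■

### 4.3 Poisson Demand with Random Rates

The hard sequences above cross a virtual rack many times without overshooting it. Poisson noise makes this unlikely, whatever the rates.

**Assumption A2 (Random rates):** Given $\mathscr F_{t-1}$ and a pair of random integrable rate functions, the drop-offs and pick-ups at a rack on day $t$ are independent Poisson processes with those rates.

No bound, smoothness or stationarity is imposed on the rates.

**Lemma 6 (Loss-Free Crossings)** Under A2, $\mathbb P(G\ge2j+2)\le(3/4)^j$ for every integer $j\ge0$.

*Proof:* Condition on the past and the rates. Suppose a virtual rack is empty at some time. Let $E$ be the event that it then fills and empties again, within the day and without a loss.

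Continue the drop-off process beyond the day at unit rate. Let $X_1<X_2<\cdots$ be its subsequent points on the clock of cumulative rate, so that they form a unit Poisson process. Let $E'$ be the event that $E$ would occur if the first of these drop-offs were removed.

The density of $X_2$ is $xe^{-x}$, that of $X_1$ is $e^{-x}\le1$, and later gaps are i.i.d. Hence
$$\mathbb P(E')=\mathbb E[X_1\mathbb I(E)]\ge\mathbb P(E)^2/2 .$$
On $E'$, restoring the first drop-off keeps the rack one bike higher, and thus nonempty, until it loses a drop-off. So $E$ and $E'$ are disjoint. This gives $\mathbb P(E)+\mathbb P(E)^2/2\le1$, and therefore $\mathbb P(E)<3/4$.

By the proof of Lemma 1(b), at most one virtual rack completes a crossing before its first loss. It is identified at the stopping time when it does so, and it is empty after at most one further crossing. The event $G\ge2j+2$ then requires $j$ successive occurrences of $E$. The strong Markov property completes the proof. ■

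**Theorem 3 (Regret with Random Rates)** Suppose A1 and A2 hold.

(a) For any fleet size, Algorithm 1 with $K_i=2\lceil\log_{4/3}T\rceil+2$ and $V_i=K_i^2$ has
$$\mathrm{Reg}_T\le C\sum_i(B_i+\log T)\sqrt T,$$
where $C$ is an absolute constant.

(b) Consider one rack with $S\ge B\ge2$. Over demand satisfying A2 with i.i.d. days, every policy has worst-case regret at least $B\sqrt T/24$. For $T\ge T_B$, it also has worst-case regret at least $c_B\sqrt T\log T$. Here $c_B>0$ and $T_B$ depend only on $B$.

Part (a) follows from Theorem 1, since Lemma 6 gives $\mathbb P(G\ge K)\le1/T$. Part (b) is proved in the Appendix.

## 5 CONCLUSIONS

Stock levels can be learned from censored records without estimating demand, and Theorem 2 gives the exact order of the cost. Censoring at both boundaries can raise the regret exponent, whereas censoring at one cannot. For Poisson demand with arbitrary random rates, the cost for a rack of fixed capacity is exactly one logarithmic factor. Attaining it requires no knowledge of the rates.

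Some questions remain. The tuning in Theorem 2 uses a known moment bound, and we have not determined the best constant $c_B$ in Theorem 3. Our lower bounds for several racks assume that the fleet constraint does not bind. Finally, A1 excludes networks in which a lost pick-up removes a drop-off elsewhere on the same day.

## A APPENDIX

**Proof of Lemma 2** Include the depot as coordinate $0$, with $U_0=S-\sum_{i\ge1}U_i$. Put
$$\delta_i=x_i-c_i,\qquad m_i=\min_\pm\mathbb E(U_i-c_i)^\pm,\qquad \bar m_i=\min\{m_i,1/8\}.$$
Then $\mathbb E(U_i-c_i)^\pm=\delta_i^\pm+m_i$ and $a_i=|\delta_i|+2m_i$.

Give coordinate $i$ a forward step of length $\delta_i^++\bar m_i$ and a backward step of length $\delta_i^-+\bar m_i$. The two lengths sum to at most $3/4$. The longer one, $\omega_i$, satisfies $\min\{a_i/2,1/8\}\le\omega_i\le5/8$.

Start at a uniform point of $(0,1)$ and take all the steps in some order. Let $b_i-c_i$ be the net change in the integer part of the position over the two steps of $i$. A step passes an integer with probability equal to its length, and the total displacement is the integer $S-\sum_ic_i$. Hence $\sum_ib_i=S$, and all the stated properties hold except possibly the lower bound on $\mathbb P(b_i\ne c_i)$. In particular, the bounds on $\mathbb P(b_i=c_i\pm1)$ keep every coordinate in its range.

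For that lower bound, suppose the displacement between the two steps of $i$ is $y$, with $|y|\le3/4$. Then $\mathbb P(b_i\ne c_i)$ is the length of the symmetric difference of the arcs that these steps trace on $\mathbb R/\mathbb Z$. This length is always at least $|\delta_i|$, with equality when $y=0$. By the triangle inequality, it is also at least $2\min\{\omega_i,1-\omega_i,\mathrm{dist}(y,\mathbb Z)\}-|\delta_i|$. Averaging the two bounds gives
$$\mathbb P(b_i\ne c_i)\ge\min\{\omega_i,|y|,1/4\}.\tag{9}$$

Rank the coordinates by decreasing $\omega_i$, and choose uniformly among three orders. In the first, each coordinate of even rank has exactly the longer step of its predecessor between its own two steps. The second does the same for odd ranks above $1$. For these coordinates, (9) is at least $\min\{a_i,1\}/8$.

The third order serves the top-ranked coordinate $i^*$. Since $c_{i^*}$ is a nearest integer and $\sum_i(U_i-x_i)=0$,
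$$a_{i^*}\le2\,\mathbb E|U_{i^*}-x_{i^*}|\le2\sum_{i\ne i^*}\mathbb E|U_i-x_i|\le4\sum_{i\ne i^*}a_i .$$
Hence $\sum_{i\ne i^*}\omega_i\ge\min\{a_{i^*},1\}/8$. In one of the two directions, the other coordinates' steps therefore total at least $\min\{a_{i^*},1\}/16$. Insert such steps between those of $i^*$ until this amount is first reached. Then $|y|\le1/16+5/8<3/4$, so (9) is at least $\min\{a_{i^*},1\}/16$. Averaging over the three orders completes the proof. ■

**Proof of Theorem 3(b)** We first assume that records contain no arrival times, and remove this assumption in Step 3.

*Step 1: Poisson mixtures.* Consider days made of $2k$ alternating runs, possibly empty, beginning with drop-offs. Customers after the $B$th in a run are always lost. So records and cost differences depend only on the *profile* in $[B]^{2k}$ of run lengths truncated at $B$. Let $\Pi_\lambda$ be the law of $\min\{\mathrm{Poisson}(\lambda),B\}$, and let $\mathcal C$ be the closed convex hull of the products of $2k$ such laws.

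The laws $\Pi_\lambda$, $\lambda\ge0$, span $\mathbb R^{B+1}$. Indeed, a vector orthogonal to all of them has last coordinate zero, as $\lambda\to\infty$ shows. Its other coordinates then define a polynomial in $\lambda$ that vanishes identically. We use two consequences, with constants $\eta>0$ and $C_B\ge1$ depending only on $B$:

1. The convex hull of the $\Pi_\lambda$ contains laws $\alpha,\alpha'$ with $\alpha-\alpha'=\eta(\delta_B-\delta_{B-1})$, where $\delta$ now denotes a point mass.
2. Every point mass on profiles is a linear combination of product laws whose absolute coefficients sum to at most $C_B^{2k}$.

All mixtures of the profiles $(B,0,\dots,0)$ and $(0,B,0,\dots,0)$ lie in $\mathcal C$. This includes the pair that gave the bound $B\sqrt T/12$ in Theorem 2.

*Step 2: A nearly invisible perturbation.* For $x\in[B]^k$ with $x_1=B$, define the signed measure
$$\mu_x=\sum_{j<d}(-1)^j\delta_{v_j(x)} .$$
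Write $r_b\mu$ for the image of a measure $\mu$ under $r_b$. By Lemma 5,
$$r_b\mu_x=0\ \ (b\ge1),\qquad r_0\mu_x=\delta_{v_0(x)}-\delta_{v_d(x)},\qquad\int\Delta_1\,d\mu_x=d .$$

Let $\mu=\mathbb E_\alpha\mu_x-\mathbb E_{\alpha'}\mu_x$, where $x_2,\dots,x_k$ are i.i.d. with the indicated law. Let $A,A'\in\mathcal C$ be the corresponding laws of the profile $(x_1,B,\dots,x_k,B)$, whose record from $0$ is $v_0(x)$.

The sequence $v_d(x)$ depends only on the values $\min\{x_l,B-1\}$, which have the same law under $\alpha$ and $\alpha'$. Therefore
$$r_b\mu=0\ \ (b\ge1),\qquad r_0\mu=r_0A-r_0A',\qquad\int\Delta_1\,d\mu=2\eta(k-1).$$
Moreover, $\mu$ has total mass $0$ and $\ell_1$-norm at most $4k$. So $\mu=\varrho(Q-Q')$ for some $Q,Q'\in\mathcal C$ and $0\le\varrho\le2kC_B^{2k}$.

Put $\varepsilon=(128T)^{-1/2}$ and
$$P_0=\tfrac18(A+A'+Q+Q')+\tfrac12Q'',\qquad P_\pm=P_0\pm\varepsilon\mu .$$
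Here $Q''$ mixes the two profiles at the end of Step 1, which have $\Delta_1=\pm1$, so that $\mathbb E_0\Delta_1=0$.

Choose $k=\lfloor c\log T\rfloor$, with $c>0$ sufficiently small in terms of $B$. For large $T$ we have $\varepsilon\varrho\le1/8$, and hence $P_\pm\in\mathcal C$. The $\chi^2$-divergence is zero for $b\ge1$. For $b=0$ it is at most
$$8\varepsilon^2\sum\frac{(r_0A-r_0A')^2}{r_0A+r_0A'}\le16\varepsilon^2=\frac1{8T}.$$
Lemma 4 gives regret at least $\varepsilon\eta(k-1)T/2$, which has order $\sqrt T\log T$.

*Step 3: Arrival times.* We use Lemma 2.4 of Gravin, Sun, and Tang (2023). For every integer $L\ge1$ and every $\xi>0$, it provides random integers $\tau_1<\dots<\tau_L$, from a finite range, with the following property. For any index sets $I,I'$ of equal size, the laws of $(\tau_l)_{l\in I}$ and $(\tau_l)_{l\in I'}$ are within total variation distance $\xi$.

Approximate either of our pairs $P_\pm$ by finite mixtures of product laws. Divide the day into equal cells, one for each integer in the range of $\tau$. Take $L$ to be a multiple of $2k$, and split $\{1,\dots,L\}$ into $2k$ consecutive equal groups.

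Each day, draw $\tau$, and independently draw the Poisson means $(\lambda_1,\dots,\lambda_{2k})$ from the mixture. Spread the intensity $\lambda_j$ of run $j$ evenly over the cells $\tau_l$ with $l$ in group $j$. This demand satisfies A2 and has the chosen profile law.

As $L\to\infty$, the probability that two customers share a cell tends to zero. Outside that event, condition on the indices $l$ of all customers, which are independent of $\tau$. The served customers occupy the cells $(\tau_l)_{l\in I}$ for some fixed set $I$, at uniform positions. The law of their arrival times is therefore within $\xi$ of a law that depends only on their number.

A policy that sees no times can thus generate artificial ones. In this way it imitates any given policy over $T$ days, with arbitrarily small total variation error. Since daily regret is at most $B$, both lower bounds carry over after halving their constants. ■
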